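# Universality of the union of semidefinite complementary cones and the complexity of the Q-property

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite linear complementarity problem SDLCP$(L,Q)$ is solvable exactly when $Q$ lies in a complementary cone of $L$. This article determines which sets the complementary cones can leave uncovered, when the order of the matrices is allowed to grow. We show that, up to a linear embedding, they are precisely the semialgebraic cones not containing the origin. Every such cone arises from a transformation all of whose complementary cones are closed and all of whose problems are strictly feasible. For instance, there is a transformation for which the problem is solvable except on a single ray. There is also a rational transformation without the **Q**-property for which the problem is solvable for every rational $Q$. The construction is efficient, and we deduce that recognizing the **Q**-property, or the $\mathbf{Q_0}$-property, of a rational transformation is complete for the complexity class $\forall\exists\mathbb R$.

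*Keywords:* Semidefinite linear complementarity problem; Semidefinite complementary cone; **Q**-property; Semialgebraic set; Universality; Theory of the reals

*AMS Subject Classifications:* 90C33, 90C22, 14P10, 68Q17

## 1. Introduction

Let $S^n$ denote the space of real symmetric matrices of order $n$, and $S^n_+$ the cone of its positive semidefinite elements. For a linear transformation $L:S^n\to S^n$ and $Q\in S^n$, the problem SDLCP$(L,Q)$ asks for a matrix $X$ with

$$X\succeq0,\qquad Y=L(X)+Q\succeq0,\qquad \langle X,Y\rangle=\operatorname{tr}(XY)=0 .$$

If a solution exists for every $Q$, then $L$ has the **Q**-property. Malik and Mohan [9] associated a complementary cone with each face of $S^n_+$, and observed that the union of these cones is the set of all $Q$ for which the problem is solvable. The **Q**-property is therefore a covering property, and it is natural to ask what the uncovered set can look like. In the classical linear complementarity problem (LCP) there are finitely many complementary cones, all polyhedral. The uncovered set is then open and is described by linear inequalities, see [3].

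The **Q**-property has been characterized for several special classes. Murty [11] treated nonnegative matrices in the LCP. Gowda and Song [6] treated Lyapunov transformations, Gowda and Parthasarathy [5] Stein transformations, and recently Pratihar, Gowda and Sivakumar [13] treated rank one transformations and certain transformations built from banded matrices. Solvability with bounded solution sets is studied in [8]. For a general $L$, it is shown in [9] that a complementary cone may fail to be closed, and that the $\mathbf{R_0}$-property prevents this. Nonclosed linear images of $S^n_+$ are analysed by Pataki [12]. As far as we know, neither the possible shapes of the union nor the exact complexity of the **Q**-property in the semidefinite setting has been determined.

In this article we settle both questions, for matrices of unrestricted order. Section 2 states the main theorem: every semialgebraic cone not containing the origin is, after a linear embedding, exactly the uncovered set of some $L$ whose complementary cones are all closed. This is a universality theorem in the tradition of those of Mnëv [10] for point configurations and Datta [4] for Nash equilibria, and we borrow from that tradition the encoding of polynomial equations by products and linear equations. The additional difficulty here is that the encoding works only for $Q$ in a small subspace, whereas the problem must be solvable for every $Q$ outside it. Section 3 relates the SDLCP to cubic equations, section 4 gives the construction, and sections 5 and 6 prove that it works. In section 7 we show that the **Q**-property is $\forall\exists\mathbb R$-complete. The closest earlier result of this type that we know is the theorem of Bürgisser and Cucker [2] on surjectivity of rational maps, see also [14].

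Throughout, $n=m+1$, indices run from $0$ to $m$, and $e_0,\dots,e_m$ is the standard basis. The matrix $X'$ is obtained from $X$ by deleting row and column $0$. For $u\in\mathbb R^m$ we always write $x=(1,u)$. The symbol $\|\cdot\|$ denotes the largest absolute value of an entry, and $|v|$ is the Euclidean norm of a vector $v$. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities, see [1].

## 2. The union of the semidefinite complementary cones

Every face $F$ of $S^n_+$ consists of the positive semidefinite matrices with range in some subspace $V$, see [7]. Its complementary face $F^\triangle$ corresponds in the same way to $V^\perp$.

*Definition 1*

(a) The *complementary cone* of $L$ corresponding to $F$ is $K_F=\{Y-L(X):X\in F,\ Y\in F^\triangle\}$ (see [9]). We write $\mathcal K(L)$ for the union of these cones, and $\mathcal U(L)=S^n\setminus\mathcal K(L)$ for the set of all $Q$ for which SDLCP$(L,Q)$ has no solution.

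(b) SDLCP$(L,Q)$ is *feasible* if $L(X)+Q\succeq0$ for some $X\succeq0$, and *strictly feasible* if both matrices can be taken positive definite. $L$ has the $\mathbf{Q_0}$-*property* if SDLCP$(L,Q)$ is solvable whenever it is feasible.

(c) A *punctured cone* is a set $\Sigma$ such that $0\notin\Sigma$ and $\lambda\Sigma=\Sigma$ for all $\lambda>0$. It need not be convex, and it may be empty.

By scaling and the Tarski–Seidenberg theorem, $\mathcal U(L)$ is a semialgebraic punctured cone. Our main theorem says that there is no other restriction. For $s\in\mathbb R^d$ and $d\le m$, put

$$Q_s=\sum_{i=1}^d s_i\,(e_0e_i^T+e_ie_0^T).$$

**THEOREM 1** *Let $\Sigma\subseteq\mathbb R^d$ be a semialgebraic punctured cone. Then there exist $n>d$ and a linear transformation $L:S^n\to S^n$ such that*

(i) *$\mathcal U(L)=\{Q_s:s\in\Sigma\}$;*

(ii) *every complementary cone of $L$ is closed;*

(iii) *SDLCP$(L,Q)$ is strictly feasible for every $Q\in S^n$.*

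*If $\mathbb R^d\setminus\Sigma$ is given by an existential formula with integer coefficients, then such an $L$, with rational coefficients, can be computed from the formula in polynomial time.*

*Example 1* For $d=1$ and $\Sigma=(0,\infty)$ we obtain a transformation whose complementary cones are closed and cover everything except the positive multiples of $e_0e_1^T+e_1e_0^T$. Thus closedness of the individual cones does not imply closedness of their union.

## 3. Rank one solutions and cubic equations

Let $1\le d\le m$ and $H=\operatorname{diag}(-1,1,\dots,1)$, and put

$$\psi_m(u)=\sum_{i\le d}(u_i^2-u_i)+\sum_{j>d}(u_j^2-1).\tag{1}$$

For a polynomial map $P$, let $|P|_1$ be the sum of the absolute values of its coefficients.

**LEMMA 1** *Let $P:\mathbb R^m\to\mathbb R^{m+1}$ be a polynomial map of degree at most three, and let $\kappa\ge2+6|P|_1$. Then there is a linear transformation $L:S^n\to S^n$ such that*

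$$L(xx^T)x=\kappa\psi_m(u)Hx-P(u)\quad(u\in\mathbb R^m),\qquad L(X)'\succeq\operatorname{tr}(X)I\quad(X\succeq0).\tag{2}$$

*Proof* Homogenize $P$ to degree three. To the term $x_ax_bx_ce_i$ assign the transformation

$$X\mapsto\tfrac12\big[X_{bc}(e_ie_a^T+e_ae_i^T)+X_{ac}(e_ie_b^T+e_be_i^T)-X_{ic}(e_ae_b^T+e_be_a^T)\big].$$

Its value at $xx^T$ maps $x$ to $x_ax_bx_ce_i$. For $X\succeq0$ its value has spectral norm at most $3\operatorname{tr}X$. Summing over the terms of $P$ gives a transformation $M$ with $M(xx^T)x=P(u)$ and $M(X)\preceq3|P|_1\operatorname{tr}(X)I$ for $X\succeq0$.

Let $\xi=(X_{01},\dots,X_{0m})^T$ and define

$$N(X)=\begin{pmatrix}\operatorname{tr}X'&-\xi^T\\-\xi&X_{00}I\end{pmatrix},\qquad \varrho(X)=\operatorname{tr}X'-\sum_{i\le d}X_{0i}-(m-d)X_{00}.$$

Then $N(xx^T)x=0$ and $\varrho(xx^T)=\psi_m(u)$. For $X\succeq0$ we have $2X_{0i}\le X_{00}+X_{ii}$, and hence $\varrho(X)\ge\frac12\operatorname{tr}X-mX_{00}$. The transformation

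$$L(X)=\kappa\varrho(X)H+\kappa mN(X)-M(X)$$

satisfies the first relation in (2), and $L(X)'\succeq(\kappa/2-3|P|_1)\operatorname{tr}(X)I$ for $X\succeq 0$. ■

For this $L$ we consider the following equation in the unknowns $u\in\mathbb R^m$ and $\lambda>0$:

$$P(u)=\lambda Qx+\kappa\psi_m(u)Hx.\tag{3}$$

**PROPOSITION 1** *Let $L$ satisfy* (2).

(i) *If* (3) *holds, and either $Q'=0$ or $\lambda m\|Q\|<1$, then $xx^T/\lambda$ solves SDLCP$(L,Q)$.*

(ii) *If $Q'=0$ and $Q\notin S^n_+$, then every solution of SDLCP$(L,Q)$ has the form $xx^T/\lambda$ with $(u,\lambda)$ satisfying* (3).

(iii) *Every complementary cone of $L$ is closed.*

*Proof* (i) Put $Y=L(xx^T)/\lambda+Q$. Equation (3) says that $Yx=0$. Also $Y'\succeq\lambda^{-1}I+Q'\succ0$. Every vector is a multiple of $x$ plus a vector with zeroth coordinate $0$, so $Y\succeq0$.

(ii) A solution $X$ is nonzero, so $Y=L(X)+Q$ satisfies $Y'\succ0$. Hence $\ker Y$ contains no nonzero vector with zeroth coordinate $0$. Since $YX=0$, we get $X=xx^T/\lambda$ for some $u$ and some $\lambda>0$, and $Yx=0$.

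(iii) The image of a closed convex cone under a linear map is closed if the map vanishes on the cone only at the origin [9, Lemma 1]. So $K_F$ is closed unless there is a nonzero $X\in F$ with $L(X)\in F^\triangle$. In that case $L(X)$ has rank $n-1$ by (2). Then $F$ is the ray through $X$, and $L(X)$ lies in the relative interior of $F^\triangle$. Consequently $K_F=\operatorname{span}F^\triangle$, which is closed. ■

## 4. Construction of the transformation

Fix $\Sigma$ as in Theorem 1. Replacing it by $\Sigma\times\{0\}$ if necessary, we assume that $d\ge3$. Put $C=\mathbb R^d\setminus\Sigma$.

**LEMMA 2** *There are an integer $W$ and $2W$ affine functions of triples $(p_i,q_i,r_i)$, $1\le i\le d+W$, with the following properties. Call an assignment of the triples admissible if these functions vanish and $r_i=p_iq_i$ for $i>d$.*

(i) *Every admissible assignment satisfies $(r_i-p_iq_i)_{i\le d}\in C$.*

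(ii) *If $s\in C$, then for each $\lambda>0$ there is an admissible assignment with $(p_i,q_i,r_i)=(1,1,1+\lambda s_i)$ for $i\le d$, and its other entries can be chosen to tend to $0$ with $\lambda$.*

*From an existential formula for $C$ with integer coefficients, such functions with integer coefficients can be found in polynomial time.*

*Proof* By introducing auxiliary variables, write

$$C=\{\sigma:\ g(\sigma,y)=0\text{ for some }y\},$$

where $g$ is a system of polynomials of degree at most two. This standard reduction takes polynomial time, see [14, Lemma 1.6]; its quartic equation becomes quadratic on naming the products of pairs of variables.

Homogenize each polynomial to degree two with a new variable $\rho$, and add the equations $\rho^2=|\sigma|^2$ and $\rho=\zeta^2$. For $\sigma\ne0$ these force $\rho=|\sigma|$. So the new system is solvable exactly when $\sigma\in C$; this includes the case $\sigma=0$. Its solution set is invariant under

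$$(\sigma,y,\rho,\zeta)\mapsto(\lambda\sigma,\lambda y,\lambda\rho,\sqrt\lambda\,\zeta),\qquad\lambda>0.$$

List the unknowns as $v_1,v_2,\dots$. For each ordered pair $(\alpha,\beta)$ take a triple $(p_{\alpha\beta},q_{\alpha\beta},r_{\alpha\beta})$, with index greater than $d$. Impose $p_{\alpha\beta}=p_{\alpha\alpha}$ and $q_{\alpha\beta}=p_{\beta\beta}$, and identify $v_\alpha$ with $p_{\alpha\alpha}$. Replacing $v_\alpha v_\beta$ by $r_{\alpha\beta}$ makes every equation of the system affine. Add $p_i=q_i=1$ and $\sigma_i=r_i-1$ for $i\le d$. Finally, add unused triples and zero functions until there are exactly $2W$ functions. Both assertions follow. ■

Put $\nu=d+1$ and $m=\nu+3(d+W+2)+1$. We name the coordinates of $u$ as follows:

$$u=(a_1,\dots,a_d,\ \tau,\ T_1,T_2,\dots,T_{d+W+2},\ u_m),$$

$$T_1=(h_0,h_1,h_2),\qquad T_2=(k_1,k_2,k_3),\qquad T_{i+2}=(p_i,q_i,r_i).$$

Thus $\tau=u_\nu$. We also write $a=(a_1,\dots,a_d)$ and $T_0=(2a_1-1,\,2a_2-1,\,2a_3-1)$.

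We next define quadratic polynomials $\psi_1,\dots,\psi_m$. For $i\le d$ let $\psi_i=r_i-p_iq_i$, and let $\psi_m$ be as in (1). The others are of two kinds.

(a) The *plain* ones are
- $a_i^2-a_i$, $p_i^2-1$ and $q_i^2-1$ for $i\le d$;
- $r_i-p_iq_i$ for $i>d$;
- $h_1^2-1$, $h_2^2-1$, $k_1^2-1$, $k_2^2-1$ and $k_3^2-1$.

(b) The *switched* ones are
- $\tau^2-1$ and $h_0^2-1$;
- $p_i^2-1$ and $q_i^2-1$ for $i>d$.

These are $3d+3W+7=m-\nu$ polynomials. We number them $\psi_\nu,\dots,\psi_{m-1}$, requiring only that

$$\psi_\nu=h_2^2-1,\qquad\psi_{\nu+\alpha}=k_\alpha^2-1\ \ (\alpha=1,2,3),\qquad\psi_{\nu+4}=\tau^2-1 .$$

To each $j<m$ we attach affine functions as follows.

- Let $f_\nu=h_1$. Let $f_j=\tau$ if $\psi_j$ is switched, and $f_j=1$ in all other cases.
- Assign the $2W$ functions of Lemma 2, one each, to the indices $j$ of the polynomials $p_i^2-1$ and $q_i^2-1$ with $i>d$, and call them $\ell_j$. Let $\ell_j=0$ for all other $j$. Note that $\ell_j\ne0$ implies $j>\nu+4$.
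- Let $c_\nu=h_2$. If $\nu<j<m$ and $u_j$ is the $\alpha$th entry of $T_t$, let $c_j$ be the $\alpha$th entry of $T_{t-1}$. In particular $c_{\nu+4}=h_0$.

Choose an integer $\Lambda\ge2^m$ that bounds the absolute values of all coefficients of the $\ell_j$. We write $A\lesssim B$ if $A\le\Lambda^cB$ for an absolute constant $c$. Put

$$\varepsilon=\Lambda^{-b_1},\qquad w_j=\varepsilon^{\,j-m},\qquad\Gamma=\Lambda^{b_2m},\qquad\eta=\Gamma^{-11}.$$

Here $b_1$, and after it $b_2$, are sufficiently large absolute integer constants, to be fixed in section 5. In particular $\varepsilon\le1/(24m)$ and $\Gamma>\max(8,m)$. Let

$$\omega=\sum_{i\le d}(r_i^2-2p_iq_ir_i+1),\qquad\beta=1+k_1k_2k_3,$$

and define $P=(P_0,\dots,P_m)$ by

$$\begin{aligned}P_0&=\sum_{i\le d}a_i\psi_i,\\ P_j&=f_j\psi_j+(1-\tau^2)\ell_j\qquad(1\le j<m),\\ P_m&=\omega+\eta\beta+\sum_{j=\nu}^{m-1}w_jc_j\psi_j+\varepsilon\kappa\tau\psi_m .\end{aligned}\tag{4}$$

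This map has degree three. Let $\widetilde P$ be $P$ without the term $\varepsilon\kappa\tau\psi_m$, and choose an integer $\kappa\ge4+12|\widetilde P|_1$. Since $|\tau\psi_m|_1=2m$, we have $2+6|P|_1\le\kappa$. From now on, $L$ is the transformation that Lemma 1 provides for this $P$.

The variable $\tau$ serves as a switch. Solutions with $\tau$ near $\pm1$ will exist whenever $Q$ is not of the form $Q_s$. Solutions with $\tau=0$ will decide whether $s\in C$.

It is convenient to rewrite (3). Define

$$\theta(u)=\frac{(Qx)_0-\sum_{i\le d}a_i(Qx)_i}{1+|a|^2},\qquad B_j(u)=(Qx)_j+\theta(u)u_j\quad(1\le j\le m).$$

Subtract from row $0$ of (3) the sum of $a_i$ times row $i$ over $i\le d$. Since $P_0=\sum_{i\le d} a_iP_i$, we find that (3) is equivalent to

$$\kappa\psi_m(u)=\lambda\theta(u),\qquad P_j(u)=\lambda B_j(u)\quad(1\le j\le m).\tag{5}$$

The functions $\theta$ and $B_j$ depend linearly on $Q$. We write $\theta[A]$ and $B_j[A]$ when a matrix $A$ takes the place of $Q$. For all $u$,

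$$\theta[Q_s]=0,\qquad B_i[Q_s]=s_i\ \ (i\le d),\qquad B_j[Q_s]=0\ \ (j>d),\tag{6}$$

$$\theta[H]=-1,\qquad B_j[H]=0\ \ (j\ge1).\tag{7}$$

## 5. Solvability outside the subspace of the matrices $Q_s$

Given $Q$, put $s_i=Q_{0i}$ for $i\le d$, and $E=Q-Q_s$. Then $\|Q\|=\max(\|s\|,\|E\|)$. In this section we show that the problem is solvable whenever $E\neq0$.

Let $Z$ be the set of common zeros of $\psi_1,\dots,\psi_m$. It consists of the points with $a\in\{0,1\}^d$, all other coordinates $\pm1$, and $r_i=p_iq_i$ for all $i$. It is the union of the sets $Z_0$ and $Z_2$ on which $\beta=0$ and $\beta=2$ respectively. Each has at most $\Lambda$ points.

Give either set the uniform probability measure. Then:

- $a_1,\dots,a_d$, $\tau$, $T_1,\dots,T_{d+W+2}$ and $u_m$ are independent;
- the entries of each triple, including $T_0$, have mean zero and are pairwise independent;
- the three entries of $T_1$ are independent.

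Put $\mu=E_{\nu\nu}$ and $E^{(m+1)}=\mu H$, and split

$$E-\mu H=E^{(\nu)}+E^{(\nu+1)}+\dots+E^{(m)}.$$

Here $E^{(\nu)}$ retains the entries $(i,l)$ with $\min(i,l)\le\nu$, and for $j>\nu$ the matrix $E^{(j)}$ retains those with $\min(i,l)=j$. For $\nu<l\le m$ we have

$$\theta[E^{(l)}]=0,\qquad B_j[E^{(l)}]=0\ \ (j<l),\qquad B_l[E^{(l)}]=\sum_{l'\ge l}E^{(l)}_{ll'}u_{l'}.\tag{8}$$

Define functions on $Z$ by

$$\phi_j=f_jc_jB_j[E^{(j)}]\quad(\nu\le j<m),\qquad\phi_m=-E^{(m)}_{mm}u_m,\qquad\phi_{m+1}=-\mu\tau .$$

**LEMMA 3** *On each of $Z_0$ and $Z_2$, the functions $\phi_\nu,\dots,\phi_{m+1}$ have mean zero, are mutually orthogonal, and satisfy $\|E^{(j)}\|\lesssim\|\phi_j\|_{L^2}$.*

*Proof* For $\phi_m$ and $\phi_{m+1}$ all assertions are clear.

Let $\nu<j<m$. By (8), $\phi_j$ is a combination of the functions $f_jc_ju_l$ with $l\ge j$. These are orthonormal, which gives the norm bound. The factor $c_j$ belongs to a triple preceding $u_j$, so it is independent of $\tau$ and of all $u_l$ with $l\geq j$. Averaging over that triple shows that $\phi_j$ has mean zero and is orthogonal to $\phi_m$ and $\phi_{m+1}$. If $j<j'<m$, then $c_{j'}$ is either another entry of the same triple or an entry of a later triple. The same averaging therefore shows that $\phi_j\perp\phi_{j'}$.

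It remains to treat $\phi_\nu=h_1h_2B_\nu[A]$, where $A=E^{(\nu)}$. Recall that $A_{\nu\nu}=0$ and $A_{0i}=0$ for $1\le i\le d$. Put

$$D=1+|a|^2,\qquad\pi_l^\pm=A_{l0}\pm\sum_{i\le d}A_{li}a_i,\qquad\chi=A_{00}-\sum_{i,i'\le d}A_{ii'}a_ia_{i'} .$$

Using $\tau^2=1$, we find that on $Z$

$$B_\nu[A]=\Big(\pi_\nu^++\frac{\pi_\nu^-}{D}\Big)+\frac{\chi}{D}\,\tau+\sum_{l>\nu}\Big(A_{\nu l}+\frac{\pi_l^-}{D}\,\tau\Big)u_l .\tag{9}$$

For fixed $a$, the functions $1$, $\tau$, $u_l$, $\tau u_l$ $(l>\nu)$ are orthonormal. So each of their coefficients in (9) is bounded by $\max|\phi_\nu|$. We read off the entries of $A$ in three steps.

- The choice $a=0$ gives $2A_{\nu0}$, $A_{00}$, $A_{\nu l}$ and $A_{l0}$.
- A single nonzero $a_i$ gives $\frac32A_{\nu0}+\frac12A_{\nu i}$, $\frac12(A_{00}-A_{ii})$ and $\frac12(A_{l0}-A_{li})$.
- Two nonzero entries $a_i,a_{i'}$ give $\frac13(A_{00}-A_{ii}-A_{i'i'}-2A_{ii'})$.

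Hence $\|A\|\lesssim\max|\phi_\nu|\lesssim\|\phi_\nu\|_{L^2}$.

By (9),

$$\phi_\nu=\alpha_0h_1h_2+\alpha_1h_1+\alpha_2h_2,$$

where $\alpha_0$ does not involve $h_1$ or $h_2$, and each of $\alpha_1,\alpha_2$ is a constant plus $\tau$ times a function of $a$. Thus $\phi_\nu$ is orthogonal to every function not involving $h_1$ or $h_2$. This covers the constants, $\phi_m$ and $\phi_{m+1}$.

A term $f_jc_ju_l$ with $\nu<j<m$ and $l\geq j$ involves at most one of $h_1,h_2$. Suppose it involves $h_t$. If $c_j=h_t$, its inner product with $\phi_\nu$ is the mean of $\alpha_tf_ju_l$. This vanishes, because $u_l$ has mean zero and is independent of $(a,\tau)$. If $u_l=h_t$, then $j\le\nu+3$, so $f_j=1$ and $c_j$ is an entry of $T_0$. The inner product is then the mean of $\alpha_tc_j$, which vanishes by the form of $\alpha_t$. ■

We now solve all equations in (5), except the one for $P_m$, near a point $z\in Z$. On the box $\|u-z\|\le1/4$ neither $h_1$ nor $\tau$ vanishes. There these equations are equivalent to

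$$\psi_j(u)=\lambda G_j(u)\qquad(1\le j\le m),\tag{10}$$

where

$$G_j=\frac{B_j}{f_j}+\frac{\ell_jB_{\nu+4}}{\tau^2}\quad(j<m),\qquad G_m=\frac\theta\kappa .$$

Here we have used the equation $\tau(\tau^2-1)=\lambda B_{\nu+4}$. On the box, the $G_j$ and their first derivatives are $\lesssim\|Q\|$ in absolute value. By (6), for $j>d$ they are $\lesssim\|E\|$, and the same holds for $\theta$ and $B_m$.

**LEMMA 4** *If $b_2$ is large enough, then for $\|Q\|=1$ and $z\in Z$ the system* (10) *has a solution $u(\lambda)$ in the box, continuous for $0\le\lambda\le1/\Gamma$, with $\|u(\lambda)-z\|\lesssim\lambda$.*

*Proof* Let $J$ be the Jacobian matrix of $\psi=(\psi_1,\dots,\psi_m)$ at $z$. Every coordinate other than the $r_i$ and $u_m$ has a polynomial $\psi_j$ in that coordinate alone, with derivative $\pm1$ or $\pm2$ at $z$. In a linear system with matrix $J$ we can solve first for these coordinates, then for the $r_i$, and then for $u_m$. This shows that $\|J^{-1}\|\lesssim1$.

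The map $u\mapsto u-J^{-1}(\psi(u)-\lambda G(u))$ has derivative of norm $\lesssim\|u-z\|+\lambda$, and it moves $z$ by $\lesssim\lambda$. So there are absolute constants $c,c'$ such that, for $\lambda\le\Lambda^{-c'}$, it maps the box of radius $\Lambda^{-c}$ about $z$ into itself with Lipschitz constant $1/2$. Its fixed point has the required properties. ■

To evaluate the remaining equation, note that

$$\omega=\sum_{i\le d}\big[\psi_i^2-q_i^2(p_i^2-1)-(q_i^2-1)\big].\tag{11}$$

If $\bar k_\alpha$ is the value of $k_\alpha$ at $z$, then $k_\alpha-\bar k_\alpha=(k_\alpha^2-1)/(k_\alpha+\bar k_\alpha)$ on the box. Hence, on the box,

$$\omega+\eta\beta=\eta\beta(z)+\sum_{i\le d}\psi_i^2+\sum_{j=\nu}^{m-1}\gamma_j\psi_j ,$$

where the functions $\gamma_j$ and their first derivatives are $\lesssim1$ in absolute value. Substituting (10) into (4), we obtain at $u=u(\lambda)$

$$\Delta(\lambda):=P_m(u)-\lambda B_m(u)=\eta\beta(z)+\lambda\Phi_z(u)+\lambda^2\sum_{i\le d}B_i(u)^2,\tag{12}$$

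where

$$\Phi_z=\sum_{j=\nu}^{m-1}(w_jc_j+\gamma_j)G_j-B_m+\varepsilon\tau\theta .\tag{13}$$

By (6), $\Phi_z$ depends on $Q$ only through $E$, and it is linear in $E$.

**LEMMA 5** *If $b_1$, and then $b_2$, are large enough, each of $Z_0$ and $Z_2$ contains a point $z$ with $\Phi_z(z)\le-\|E\|/\Gamma$.*

*Proof* Put $\mathcal N=\max_{\nu\le j\le m+1}w_j\|E^{(j)}\|$. Number the summands of (13) from $\nu$ to $m+1$, and consider the contribution of $E^{(l)}$ to the $j$th summand at $u=z$.

- If $j<l$, it is zero, by (7), (8) and the fact that $\ell_j\neq0$ implies $j>\nu+4$.
- If $j>l$, its absolute value is $\lesssim w_j\|E^{(l)}\|\le\varepsilon\mathcal N$.
- If $j=l\geq m$, it equals $w_j\phi_j(z)$.
- If $j=l<m$, it equals $w_j\phi_j(z)+\gamma_jG_j[E^{(j)}]$, since $1/f_j=f_j$ on $Z$. The second term is $\lesssim\|E^{(j)}\|\le\varepsilon\mathcal N$ in absolute value, because $w_j\ge1/\varepsilon$.

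Therefore, with $\phi=\sum_jw_j\phi_j$,

$$|\Phi_z(z)-\phi(z)|\lesssim\varepsilon\mathcal N\qquad(z\in Z).$$

By Lemma 3, on either set $\phi$ has mean zero and $\mathcal N\lesssim\max|\phi|$. A function with mean zero on at most $\Lambda$ points takes a value not exceeding $-\max|\phi|/\Lambda$. None of the constants so far depends on $b_1$ or $b_2$. So for large $b_1$ each set contains a point $z$ with $\mathcal N\lesssim-\Phi_z(z)$. Finally $\|E\|\le(m+1)\mathcal N/\varepsilon$, and the assertion follows for large $b_2$. ■

**PROPOSITION 2** *If $Q$ is not of the form $Q_s$, then SDLCP$(L,Q)$ has a solution.*

*Proof* Scale $Q$ so that $\|Q\|=1$. Then $0<\|E\|\le1$. On the box, $\Phi_z$ and its first derivatives are $\lesssim\varepsilon^{-m}\|E\|$ in absolute value. We now fix $b_2$ so large that Lemmas 4 and 5 hold and that, for $u=u(\lambda)$ with $0\le\lambda\le1/\Gamma$,

$$|\Phi_z(u)|\le\Gamma\|E\|,\qquad|\Phi_z(u)-\Phi_z(z)|\le\Gamma\lambda,$$

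$$|B_i(u)-s_i|\le\Gamma\|E\|\ \ (i\le d),\qquad\sum_{i\le d}B_i(u)^2\le\Gamma .$$

This choice is not circular, because all the estimates are uniform in $0<\eta\le1$ and $\kappa\ge1$. By Proposition 1(i), it suffices to find $z\in Z$ for which $\Delta$ has a zero in $(0,1/\Gamma]$.

*Case 1: $\|E\|\le\Gamma^{-3}$.* Take $z\in Z_0$ as in Lemma 5. By (12), $\Delta(\lambda)/\lambda$ tends to $\Phi_z(z)<0$ as $\lambda\downarrow0$. In this case $\|s\|=1$, so $|B_i(u)|\ge1/2$ for some $i\le d$. At $\lambda=1/\Gamma$ we get

$$\Delta(\lambda)/\lambda\ge-\Gamma^{-2}+\frac1{4\Gamma}>0 .$$

*Case 2: $\|E\|>\Gamma^{-3}$.* Take $z\in Z_2$ as in Lemma 5. Then $\Delta(0)=2\eta>0$, and

$$\Delta(\lambda)\le2\eta-\Gamma^{-4}\lambda+2\Gamma\lambda^2 .$$

At $\lambda=\Gamma^{-6}$ the right side equals $4\Gamma^{-11}-\Gamma^{-10}<0$.

In both cases the intermediate value theorem gives the required zero. ■

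## 6. Solvability on the subspace and proof of the main theorem

**PROPOSITION 3** *SDLCP$(L,Q_s)$ has a solution if and only if $s\in C$.*

*Proof* For $s=0$ both statements hold, so let $s\ne0$. Then $Q_s'=0$ and $Q_s\notin S^n_+$. By Proposition 1, (5) and (6), the problem is solvable exactly when there are $u$ and $\lambda>0$ with

$$\psi_m=0,\qquad\psi_i=\lambda s_i\ \ (i\le d),\qquad P_j=0\ \ (d<j\le m).\tag{14}$$

*Only if part*

Suppose that (14) holds. Every plain $\psi_j$ with $j\ne\nu$ vanishes. In particular $h_1^2=1$, so $\psi_\nu$ vanishes too. The equation $P_{\nu+4}=0$ gives $\tau\in\{0,\pm1\}$.

If $\tau=\pm1$, the switched $\psi_j$ also vanish. Then (11) gives

$$P_m=\lambda^2|s|^2+\eta\beta>0,$$

because $\beta\in\{0,2\}$. This contradicts (14). Hence $\tau=0$, and so all $\ell_j$ vanish. The triples $(p_i,q_i,r_i)$ are thus admissible. By Lemma 2(i) we have $\lambda s\in C$, and therefore $s\in C$.

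*If part*

Let $s\in C$. Take $\lambda>0$ small, and choose the triples $(p_i,q_i,r_i)$ as in Lemma 2(ii). Put

$$a=0,\qquad\tau=0,\qquad h_1=h_2=1,\qquad(k_1,k_2,k_3)=(1,1,-1),$$

and let $h_0$ range over $[-1,1]$. All equations in (14) hold, except possibly $\psi_m=0$ and $P_m=0$. Moreover,

$$P_m=\lambda^2|s|^2-w_{\nu+4}h_0+\sum_{j=\nu+5}^{m-1}w_jc_j\psi_j .$$

This expression does not involve $u_m$. For small $\lambda$, the terms of the sum have $|c_j|\le2$ and $|\psi_j|\le1$. So the sum is at most $2m\varepsilon w_{\nu+4}\le w_{\nu+4}/12$ in absolute value. Also $\lambda^2|s|^2\le w_{\nu+4}/2$. Hence $P_m$ has opposite signs at $h_0=1$ and $h_0=-1$, and it vanishes for some $h_0$ in between.

Finally, the equation $\psi_m=0$ reads

$$u_m^2=2+(1-h_0^2)+\sum_{i>d}(3-p_i^2-q_i^2-r_i^2)-\sum_{i\le d}(r_i^2-1).$$

For small $\lambda$ the right side is positive, so $u_m$ can be chosen to satisfy it. ■

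*Proof of Theorem 1* Part (i) follows from Propositions 2 and 3, and part (ii) from Proposition 1(iii).

By (i), $\mathcal K(L)$ is dense in $S^n$. It is contained in the convex set $S^n_+-L(S^n_+)$, which must therefore be the whole space. Given $Q$, write $Q+L(I)-I=Y-L(X)$ with $X,Y\succeq0$. Then $L(X+I)+Q=Y+I$, which proves (iii).

For the last assertion, Lemma 2 shows that $m$ and $\log\Lambda$ can be taken polynomially bounded in the length of the formula. The numbers $\varepsilon$, $w_j$, $\eta$ and $\kappa$ then have polynomial bit length. Formula (4) and the proof of Lemma 1 give $L$ explicitly. ■

## 7. Complexity of the Q-property and other consequences

The class $\forall\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the truth of sentences $\forall v\,\exists y\ \varphi(v,y)$ over the reals. Here $v$ and $y$ are vectors, and $\varphi$ is a quantifier-free formula with integer coefficients. The problem remains complete when $\varphi$ is a single equation $f(v,y)=0$ of degree at most four; see [2] and [14, Proposition 2.1].

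**THEOREM 2** *For a linear transformation $L:S^n\to S^n$ with rational coefficients, where $n$ is part of the input,*

(i) *deciding whether $L$ has the **Q**-property is $\forall\exists\mathbb R$-complete;*

(ii) *deciding whether $L$ has the $\mathbf{Q_0}$-property is $\forall\exists\mathbb R$-complete;*

(iii) *deciding whether $\mathcal K(L)$ is closed is $\forall\exists\mathbb R$-hard.*

*All three problems remain hard under the promise that every complementary cone is closed, that $\mathcal K(L)$ is dense, and that SDLCP$(L,Q)$ is strictly feasible for all $Q$.*

*Proof* Write positive semidefinite matrices in the form $VV^T$. Feasibility and solvability of SDLCP$(L,Q)$ then become existential formulas of polynomial length. This places the problems in (i) and (ii) in $\forall\exists\mathbb R$.

Given a sentence $\forall v\,\exists y\ f(v,y)=0$, let

$$\Sigma=\{(t,tv):\ t>0,\ f(v,y)\ne0\text{ for all }y\}.$$

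This is a semialgebraic punctured cone, and it is empty exactly when the sentence is true. Its complement consists of the points $(t,\sigma)$ for which either $t\le0$, or there are $v,y$ with $\sigma=tv$ and $f(v,y)=0$. This is an existential formula.

Theorem 1 produces in polynomial time a transformation $L$ that satisfies the promise, and that has the **Q**-property exactly when the sentence is true. Under the promise, the three properties in the theorem are equivalent. ■

*Remark 1* Familiar conditions such as the $\mathbf{R_0}$-property, the **P**-property and copositivity are expressed by purely universal sentences. By Theorem 2, no purely universal sentence computable from $L$ in polynomial time characterizes the **Q**-property, unless $\forall\exists\mathbb R=\forall\mathbb R$. The same holds for purely existential sentences, unless $\forall\exists\mathbb R=\exists\mathbb R$.

**COROLLARY 1** *Every semialgebraic set $T\subseteq\mathbb R^k$ is homeomorphic to $\{Q\in\mathcal U(L):\langle Q,Q\rangle=1\}$ for some $n$ and some $L:S^n\to S^n$.*

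*Proof* Apply Theorem 1 to $\Sigma=\{(t,tv):t>0,\ v\in T\}$. ■

If a matrix is not a $Q$-matrix, then its LCP is unsolvable for some rational vector, since the uncovered set is open. The next corollary shows that there is no such witness in the semidefinite setting.

**COROLLARY 2** *For every real algebraic number $\alpha$ there is a rational transformation $L$ with $\mathcal U(L)=\{tQ_{(1,\alpha)}:t>0\}$. If $\alpha$ is irrational, then SDLCP$(L,Q)$ is solvable for every rational $Q$, although $L$ does not have the **Q**-property. For $\alpha=2^{1/2^k}$, which has degree $2^k$, the size of $L$ can be taken polynomial in $k$.*

*Proof* The ray through $(1,\alpha)$ is definable with integer coefficients, so Theorem 1 applies. In the last case its complement consists of the points $s$ for which $s_1\le0$, or $s_2\le0$, or there are $v_0,\dots,v_k$ with $s_2=v_0s_1$, $v_{i+1}=v_i^2$ for $i<k$, and $v_k\ne2$. This formula has length polynomial in $k$. ■

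The class of transformations with the **Q**-property is itself universal.

**COROLLARY 3** *For every semialgebraic set $T\subseteq[-1,1]^k$ there are an integer $n$ and linear transformations $L_v:S^n\to S^n$, depending affinely on $v$, with the following property. For $v\in[-1,1]^k$, the transformation $L_v$ has the **Q**-property if and only if $v\in T$.*

*Proof* Fix an open ray $R$ from the origin in $\mathbb R^3$. Let $\Sigma_v=\emptyset$ if $v\in T$, and $\Sigma_v=R$ otherwise. In the proof of Lemma 2, start from a quadratic system for the set

$$\{(\sigma,\tilde v):\ \sigma\notin R\text{ or }\tilde v\in T\}.$$

Treat $\tilde v$ as part of $y$, and after homogenizing add the equations $\tilde v=\rho v$. This gives Lemma 2 for $\Sigma_v$, with functions $\ell_j$ that depend affinely on $v$. Choose $\Lambda$ and $\kappa$ large enough for all $v$ in the cube. Then $P$, and hence $L$, depends affinely on $v$, and Propositions 2 and 3 apply for each such $v$. ■

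## 8. Concluding remarks

(i) The transformations constructed here do not have the $\mathbf{R_0}$-property: each $z\in Z_0$ gives a nonzero solution of SDLCP$(L,0)$. This is unavoidable in Theorem 1(i) when $\Sigma\neq\emptyset$. Indeed, under the $\mathbf{R_0}$-property, solutions remain bounded as $Q$ ranges over a bounded set, so $\mathcal K(L)$ is closed.

(ii) The order $n$ in Theorem 1 depends on $\Sigma$, and we have not tried to minimize it. Our results do not classify the uncovered sets in a fixed order. Nor do they determine the complexity of the **Q**-property within special classes, such as the self-adjoint, the $\mathbf{R_0}$ or the semidefiniteness preserving transformations.
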